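# Markov Chain-based Weighted Averaging for Federated Learning: A Sharp Factor of Two from Bayes Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated averaging, the server influences the learned model through one scalar weight per client and round. Experiments with deep unfolding suggest that round-dependent weights compensate for heterogeneity, but it has not been known how far this can go. This paper answers the question for linear models with squared loss, where the true models of the clients and of the test population follow a hierarchical Gaussian prior with a common scale. We construct explicit weights under which the last iterate of federated averaging has at most $2+o(1)$ times the excess test loss of the centralized Bayes estimator as the learning rate decreases. The weights do not depend on the features. The bound holds for arbitrary client features, data quantities, noise levels, local epochs, and link failure rates, and for all test feature distributions at once. The constant two cannot be lowered, even by weights chosen with knowledge of the test model. Weights that change only a bounded number of times can be worse by an arbitrarily large factor. When the clients share a feature covariance, closed-form weights attain the Bayes error in the limit of many rounds, and they have the shape seen in the experiments.

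**Index Terms:** Federated learning, aggregation weights, deep unfolding, Bayes optimality

## I. Introduction

Federated learning trains one model on data that remain with many clients. In its standard algorithm, federated averaging (FedAvg) [1], each client improves the current model on its own data, and a server forms a weighted average of the results. Clients differ in the amount of their data, in the features and classes that they see, in the relation between features and labels, and in their computation and communication capabilities. The aggregation weights are an attractive way to handle these differences because changing them requires nothing from the clients.

Nakai-Kasai and Wadayama [2] proposed to give every round its own weight vector and to train all these vectors by deep unfolding [3]. Their goal was a small error on class-balanced test data that no client holds. Their learned weights outperformed several heuristic rules for FedAvg, including in an experiment that trains a linear layer on frozen pretrained features. The weights also varied visibly with the round.

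The theorem in [2] does not explain this gain. It concerns stationary points of the objective defined by the time-averaged weights, and the variation of the weights enters it only as an error term. The following question therefore remains: *how close can scalar aggregation weights come to the best possible use of all the data, and is their dependence on the round necessary?* One might expect a large gap. An optimal estimator weights each client by a matrix that depends on the features of all clients, whereas the server has one nonnegative number per client and round.

This paper determines the gap for linear models under a hierarchical Gaussian prior in which the clients and the test population have a common scale. The results are as follows.

1. Weights generated by an explicit Markov chain bring the last iterate of FedAvg within a factor $2+o(1)$ of the Bayes estimator (Theorem 1). The feature covariances may be singular and need not commute. The bound is a matrix inequality, so it covers every test feature distribution.
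2. The constant two is optimal for all nonnegative weights with sum at most one, however they are learned (Theorem 3).
3. No constant is attainable with fixed weights or with a bounded number of changes. The number of changes made by the chain has the optimal worst-case order (Theorem 4).
4. For a common feature covariance, closed-form weights remove the gap (Theorem 2). They favor clients with much data in early rounds and become nearly uniform in the last round.

The first result rests on two facts. Averaged over the chain, the output of FedAvg is a posterior mean. Moreover, its second moment is essentially no larger than that of the prior. Together they make the output as accurate as a draw from the posterior, whose error is twice the Bayes error.

## II. Related Work

Many weighting rules use quantities observed during training, such as gradient angles [4] or losses [5]. FedNova [6] corrects for unequal numbers of local steps. Weights can also be learned on proxy data [7] or by online hypergradients [8]. The method in [7] allows weights whose sum is below one.

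Statistical optimality of scalar weights has been proved in other settings. Even et al. [9] match sample complexity lower bounds using known discrepancies between clients. Kuruzov et al. [10] match a Bayesian lower bound when the client losses differ by linear terms, so that all clients have the same curvature. Chen et al. [11] give minimax rates for FedAvg and local training under strong convexity, and Cheng et al. [12] compare personalization methods in a high-dimensional linear model. Wen et al. [13] optimize a schedule of two data sources in a linear model. To our knowledge, no earlier result compares the best aggregation weights with the Bayes estimator uniformly over client features.

The Bayes estimator in our model solves a graph-regularized multitask problem [14]. It can be computed by distributed methods that keep one model per client [15] or, for exchangeable clients, that modify the local objective [16]. This paper keeps a single global model and the given local solver.

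The construction draws on several known ideas. For one dataset, Ali et al. [17] showed that early-stopped gradient flow has at most 1.69 times the risk of ridge regression. Neu and Rosasco [18] related ridge regression to stopping at a geometric time, which is the one-client case of our mean identity. Representations of Gaussian fields by walks are classical [19], [20]. Pilavcı et al. [21] used absorbed walks to build unbiased estimators for Tikhonov regularization of scalar graph signals. Our moment recursions are those of Markov jump linear systems [22], and our weights produce a form of sequential federated learning [23]. The factor two is reminiscent of nearest-neighbor estimation [24]. The new elements are the second-moment bound for noncommuting local updates, the resulting guarantee for a single run, and the lower bounds.

## III. Preliminaries

### A. Notation

We write $(\cdot)^{\mathrm T}$ for the transpose, $\mathbf 1$ for the all-ones vector, and $e_k$ for a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The relation $\preceq$ is the positive semidefinite order, and $\le$ is entrywise.

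### B. Federated Learning with a Linear Model

Client $k\in\{1,\dots,K\}$ holds a fixed feature matrix $X_k\in\mathbb R^{N_k\times d}$ and labels
$$
y_k=X_kv_k+\varepsilon_k,\qquad \varepsilon_k\sim\mathcal N(0,\sigma_k^2I),\quad \sigma_k>0. \tag{1}
$$
Here $v_k\in\mathbb R^d$ is the true model of the client. The noise vectors are independent of each other and of the true models. No condition is imposed on $X_k$. We write $y=(y_1,\dots,y_K)$.

The test population has true model $v_0$ and a feature second-moment matrix $H\succeq0$. The error matrix of an estimator $w$ is
$$
\mathcal E(w)=\mathbb E[(w-v_0)(w-v_0)^{\mathrm T}],
$$
and its excess test loss is $\operatorname{tr}(H\mathcal E(w))$. The expectation includes the true models, whose prior is given in Sect. IV-A. Let $G$ be the error matrix of the Bayes estimator $\mathbb E[v_0\mid y]$. Every estimator based on $y$ satisfies $\mathcal E(w)\succeq G$.

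### C. FedAvg

The initial model is $w^{(0)}=0$. In round $t$, client $k$ starts from $w^{(t)}$ and performs $E_k$ epochs of stochastic gradient descent. In each epoch it shuffles its data uniformly and splits them into minibatches of size $B_k$, where $B_k$ divides $N_k$. A minibatch $(X_b,y_b)$ gives the step
$$
w\leftarrow w+\frac{\eta}{B_k}X_b^{\mathrm T}(y_b-X_bw).
$$
Let $L$ be the largest value of $\|X_b\|^2/B_k$ over all clients and minibatches. We always assume $\eta L\le1$.

The number $E_k\in\{0,\dots,\hat E_k\}$ may be random. It is drawn afresh in each round from a fixed distribution with mean $\bar E_k>0$, independently of everything else. The value zero represents a failed upload, for which the server uses $w^{(t)}$ as the client's model.

From the client models $w_k^{(t)}$, the server computes
$$
w^{(t+1)}=\sum_{k=1}^K\Theta_k^{(t)}w_k^{(t)},\qquad t=0,\dots,T-1. \tag{2}
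$$

### D. Weighting Strategies

A *schedule* is a finite sequence of vectors $\Theta^{(t)}\ge0$ with $\mathbf 1^{\mathrm T}\Theta^{(t)}\le1$. It is *normalized* if every sum equals one, as in [2]. Theorem 1 uses normalized schedules, whereas the lower bounds apply to all schedules.

A *phase* is a maximal run of rounds with the same weight vector. The original FedAvg has one phase. FedAvg followed by fine-tuning on one client has two.

## IV. Markov Chain-based Weighted Averaging

This section describes the model of heterogeneity, the proposed weights, and their guarantee.

### A. Model of Heterogeneity

**Assumption 1.** The models $v_1,\dots,v_K$ are centered and jointly Gaussian with $\mathbb E[v_jv_k^{\mathrm T}]=\Sigma_{jk}I$ and $\Sigma\succ0$. The matrix $\Omega=\Sigma^{-1}$ has nonpositive off-diagonal entries and satisfies $\Omega\mathbf 1\ge0$.

Equivalently, $\Omega$ is the Laplacian of a similarity graph plus a nonnegative diagonal matrix.

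**Assumption 2.** The test model is $v_0=\sum_kp_kv_k+\xi$, where $p\ge0$, $\mathbf 1^{\mathrm T}p\le1$, and $\xi\sim\mathcal N(0,\rho I)$ is independent of the client models. Here $\rho\ge0$ and $(p,\rho)\ne0$.

Define $\Sigma_+$ by $\mathbb E[v_jv_k^{\mathrm T}]=(\Sigma_+)_{jk}I$ for $0\le j,k\le K$. Let $s_0,\dots,s_K$ be its diagonal entries and $\lambda$ its smallest eigenvalue, which is positive if $\rho>0$. Set
$$
s=\max_{k\ge1}s_k,\qquad \Delta=\max\{s-s_0,0\}.
$$
The main case is $\Delta=0$. It holds whenever all true models have the same prior variance.

These assumptions cover hierarchical models. Take a rooted tree, assign zero to the root, and add an independent nondegenerate isotropic Gaussian increment along each edge. Place the clients and the test population at distinct leaves. The precision matrix $P$ of the nonroot nodes has nonpositive off-diagonal entries and row sums $r_j\ge0$. Marginalizing node $i$ gives entries $P_{jk}-P_{ji}P_{ik}/P_{ii}$ and row sums $r_j-P_{ji}r_i/P_{ii}$, so both properties persist. Hence $\Sigma^{-1}$ and $\Sigma_+^{-1}$ have them, and $p_k=-(\Sigma_+^{-1})_{0k}/(\Sigma_+^{-1})_{00}$ satisfies Assumption 2. Personalization to client $k$ is the case $p=e_k$, $\rho=0$.

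### B. Construction of the Weights

Define
$$
h_k=\frac{\eta\bar E_k\sigma_k^2}{B_k},\qquad \Pi=(I+\operatorname{diag}(h)\,\Omega)^{-1}. \tag{3}
$$
Appendix A shows that $\Pi\ge0$, $\Pi\mathbf 1\le\mathbf 1$, and $\Pi^n\to0$. Thus $\Pi$ is the transition matrix of a Markov chain on the clients that eventually stops.

**Algorithm 1: FedAvg with Markov chain-based weights**

1. Draw $k_0=k$ with probability $p_k$, and stop the chain with the remaining probability.
2. Given $k_{r-1}=j$, draw $k_r=k$ with probability $\Pi_{jk}$, and stop the chain with the remaining probability. Let $k_1,\dots,k_T$ be the indices obtained, where $T$ may be zero.
3. Run FedAvg with $\Theta^{(t)}=e_{k_{T-t}}$ for $t=0,\dots,T-1$, and return $w^{(T)}$.

The chain runs backward from the last round. It uses neither the features nor the labels nor $H$.

### C. Example: Exchangeable Clients

Suppose that
$$
v_k=Dg+\zeta g_k,\qquad k=0,\dots,K, \tag{4}
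$$
where $D,\zeta>0$ and $g,g_0,\dots,g_K$ are independent standard Gaussian vectors. With $\kappa=D^2/(\zeta^2+KD^2)$, we have
$$
\Omega=\zeta^{-2}(I-\kappa\mathbf 1\mathbf 1^{\mathrm T}),\qquad p=\kappa\mathbf 1,\qquad \lambda=\zeta^2,\qquad \Delta=0.
$$
For small $\eta$, Algorithm 1 makes about $KD^2/\zeta^2$ visits on average to uniformly chosen clients. A visit to client $k$ lasts about $\zeta^2/h_k$ rounds. A slow or unreliable client is therefore kept longer, and a noisy client is left sooner.

### D. Error Analysis

The following two quantities are proportional to the learning rate:
$$
\delta=\eta\max_k\frac{\hat E_k\sigma_k^2}{B_k},\qquad \beta=\eta L\max_k\frac{\hat E_kN_k}{B_k}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(a) If $\beta<1$, then*
$$
\mathcal E(w^{(T)})\preceq\frac{1+\beta}{1-\beta}\bigl(2G+(\Delta+\delta)I\bigr).
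$$

*(b) If all clients use full batches and $\rho>0$, then for any value of $\beta$,*
$$
\mathcal E(w^{(T)})\preceq2\Bigl(1+\frac\delta\lambda\Bigr)G+\Delta I.
$$

*(c) The expected number of rounds is at most $s\sum_k1/h_k$. The expected number of phases is at most $s\operatorname{tr}\Omega$.*

The proofs of all theorems are given in the Appendix.

The posterior of the client models is nondegenerate and $(p,\rho)\ne0$, so $G\succ0$. For $\Delta=0$, part (a) therefore gives $\mathcal E(w^{(T)})\preceq(2+O(\eta))G$. In part (b), even the correction to the factor two is free of the dimension and the features.

Some realization of a random schedule is at least as good as the average. This yields a statement about the deterministic schedules over which deep unfolding searches.

**Corollary 1.** *If $\Delta=0$, then for every $H$, the infimum of $\operatorname{tr}(H\mathcal E(w^{(T)}))$ over learning rates and deterministic normalized schedules is at most $2\operatorname{tr}(HG)$.*

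The guarantee also has a version for nonrandom true models.

**Corollary 2.** *Let $\rho>0$, and suppose that Theorem 1 gives $\mathcal E(w^{(T)})\preceq cG$. Let $\mathcal U$ be the set of $v=(v_0,\dots,v_K)$ with $\sum_{j,k}(\Sigma_+^{-1})_{jk}v_j^{\mathrm T}v_k\le1$. For every test input $x$,*
$$
\sup_{v\in\mathcal U}\mathbb E_v\bigl[(x^{\mathrm T}w^{(T)}-x^{\mathrm T}v_0)^2\bigr]\le\frac{5c}{4}\,\inf_{\phi}\sup_{v\in\mathcal U}\mathbb E_v\bigl[(\phi(y)-x^{\mathrm T}v_0)^2\bigr].
$$

The prior need not be known exactly. Suppose that $\Delta=0$ and that the true Gaussian covariance of all models and noises lies between $a$ and $b$ times the assumed one. Both the output and the Bayes estimator are linear in $y$, so the factor grows by at most $b/a$.

The number of rounds in (c) has the right order. Consider (4) with $\zeta^2\le D^2/48$ and $d=K$. Give client $k$ one sample along $e_k$ with squared norm $24\sigma_k^2/D^2$. Its own estimate of coordinate $k$ shows that $G_{kk}\le2\zeta^2+D^2/24\le D^2/12$. Under any fixed schedule, that estimate enters $w^{(T)}$ with a coefficient whose mean is at most $24h_kD^{-2}\sum_t\Theta_k^{(t)}$. If $T<(D^2/48)\sum_k1/h_k$, this mean is below $1/2$ for some $k$. The error in that coordinate then exceeds $D^2/4\ge3G_{kk}$.

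## V. Results for Characteristic Environments

This section analyzes three environments. The first admits exactly optimal weights, and the other two show the limits of weighted averaging.

### A. Environment I: Quantity Skew

Suppose that $X_k^{\mathrm T}X_k/N_k$ is the same for all clients, and that all clients perform the same deterministic number $E$ of full-batch epochs. The random schedule can then be replaced by its marginal probabilities. For $p\ne0$, define
$$
a_r=(\Pi^{\mathrm T})^rp,\quad n_r=\mathbf 1^{\mathrm T}a_r\quad(r\ge1),\qquad n_0=1,\qquad \Theta^{(T-r)}=\frac{a_r}{n_{r-1}}. \tag{5}
$$
These weights have sum $n_r/n_{r-1}\le1$, so they shrink the model as in [7].

**Theorem 2.** *Let Assumptions 1 and 2 hold in this environment, and use the schedule (5).*

*(a) As $T\to\infty$, the matrix $\mathcal E(w^{(T)})$ converges. The limit equals $G$ if $E=1$. If $\rho>0$, the limit is at most $(1+\delta/\lambda)G$ for every $E$.*

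*(b) For the model (4) with a common noise level, the weights of the last round are proportional to $1/(\zeta^2+h_k)$. As $r\to\infty$, the vector $a_r/n_{r-1}$ converges geometrically to weights proportional to $N_k/(N_*-N_k)$, for some $N_*>\max_kN_k$.*

Thus the early weights favor large datasets more strongly than the usual rule $N_k/\sum_lN_l$, while the last weights are nearly uniform for small $\eta$. Their variance over $T$ rounds is $O(1/T)$. This agrees with two observations in [2]: under quantity skew, the largest client dominated until an almost uniform last round, and the variance of the learned weights decayed faster than $1/\sqrt T$. The agreement is qualitative, since those experiments used a neural network and an accumulated training loss.

### B. Environment II: Feature Scale Skew

If the clients observe each direction at very different scales, the bound of Theorem 1 cannot be improved.

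**Theorem 3.** *Fix $\Delta\in[0,1)$, an integer $\hat E\ge1$, and $\gamma>0$. There is an environment satisfying Assumptions 1 and 2 with this value of $\Delta$ in which*
$$
\operatorname{tr}\mathcal E(w^{(T)})\ge(1-\gamma)\operatorname{tr}(2G+\Delta I)
$$
*for every learning rate $\eta\le1/L$, all minibatch sizes, all deterministic epoch numbers $E_k\le\hat E$, and every schedule of any length. The schedule may be chosen as a function of $(y,v_0)$.*

The theorem covers rules based on losses or gradients, as well as weights trained on the clients' own labels. Together with Corollary 1, it shows that for every fixed bound on the number of local epochs,
$$
\sup_{\substack{\text{environments with }\Delta=0\\ H\ne0}}\ \ \inf_{\eta,\,T,\,\Theta}\ \frac{\operatorname{tr}(H\mathcal E(w^{(T)}))}{\operatorname{tr}(HG)}=2. \tag{6}
$$
It also shows that the term $\Delta I$ in Theorem 1 is necessary.

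### C. Environment III: Clustered Clients

The last environment shows that frequent changes of the weights are essential.

**Theorem 4.** *For every $C\ge1$ there is $C'$ with the following property. For every $m\ge1$, there are a matrix $H\ne0$ and an environment satisfying Assumptions 1 and 2, with $K=4$, $\Delta=0$, and $s\operatorname{tr}\Omega\le C'm$, in which every schedule with at most $m$ phases satisfies*
$$
\operatorname{tr}(H\mathcal E(w^{(T)}))\ge C\operatorname{tr}(HG).
$$
*This holds for every $\eta\le1/L$, all minibatch sizes, all deterministic epoch numbers, and any number of rounds. The schedule may be chosen as a function of $(y,v_0)$.*

In particular, fixed weights are not rescued by early stopping or by tuning the local computation. Conversely, let $\Delta=0$ and let $\eta$ be small. By Markov's inequality, Algorithm 1 uses at most $4s\operatorname{tr}\Omega$ phases with probability at least $3/4$. Some schedule with that many phases is therefore within a factor three of the Bayes loss. Hence order $s\operatorname{tr}\Omega$ phases are sufficient for a constant factor and, in the worst case, necessary.

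## VI. Conclusion

For linear models under a hierarchical prior with a common scale, the worst-case cost of handling heterogeneity through aggregation weights alone is exactly a factor of two. The cost becomes unbounded if the number of weight changes is bounded, and it disappears if the clients share a feature covariance and the weights may shrink the model. These results give a statistical justification for training a separate weight vector for every round.

The analysis is limited to squared loss and to priors that are isotropic up to a constant factor. It identifies what the best schedule achieves and constructs one with the optimal worst-case factor. It does not show that gradient-based training of the unfolded network finds such a schedule. That question and the extension to nonlinear models remain open.

## Appendix

### A. The Chain and Proof of Theorem 1(c)

The matrix $\Pi^{-1}$ has nonpositive off-diagonal entries and row sums at least one. Write it as $\Lambda(I-Q)$, where $\Lambda$ is its diagonal part. Then $Q\ge0$ has row sums below one, so
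$$
\Pi=\sum_{n\ge0}Q^n\Lambda^{-1}\ge0,\qquad \Pi_{kk}\ge\frac1{1+h_k\Omega_{kk}}\ge1-h_k\Omega_{kk}. \tag{7}
$$
Multiplying $\Pi^{-1}\mathbf 1\ge\mathbf 1$ by $\Pi$ gives $\Pi\mathbf 1\le\mathbf 1$. Since $\operatorname{diag}(h)\Omega$ is similar to a positive definite matrix, the eigenvalues of $\Pi$ lie in $(0,1)$. Thus $T$ has a geometric tail.

The expected numbers of rounds assigned to the clients form the row vector
$$
p^{\mathrm T}\sum_{r\ge1}\Pi^r=p^{\mathrm T}(\Pi^{-1}-I)^{-1}=p^{\mathrm T}\Sigma\operatorname{diag}(h)^{-1}.
$$
Its $k$th entry is at most $s/h_k$. After each occurrence of $k$, the chain leaves $k$ or stops with probability $1-\Pi_{kk}\le h_k\Omega_{kk}$. Each phase corresponds to one such event. Summing over $k$ proves (c). ∎

### B. One Client Update

We omit the client index and write $c=\eta/B$.

**Lemma 1.** *A client update has the form $w\mapsto Aw+Wy$, with random matrices that satisfy $W=X^{\mathrm T}R$, $WX=I-A$, $\|A\|\le1$, and*
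$$
\sigma^2WW^{\mathrm T}\preceq\delta(I-AA^{\mathrm T}). \tag{8}
$$
*In each of the following cases, $\mathbb E[R]$ is symmetric positive definite, and $V=h\,\mathbb E[R]^{-1}$ satisfies the stated bounds.*

*(a) If $\beta<1$, then*
$$
\frac{\sigma^2}{1+\beta}I\preceq V\preceq\frac{\sigma^2}{1-\beta}I,\qquad WVW^{\mathrm T}\preceq\frac{\delta}{1-\beta}(I-AA^{\mathrm T}).
$$

*(b) If $B=N$, then*
$$
\sigma^2I\preceq V\preceq\sigma^2I+\delta XX^{\mathrm T},\qquad WVW^{\mathrm T}\preceq2\delta(I-AA^{\mathrm T}).
$$

*Proof.* Let $S_1,\dots,S_\tau$ be the diagonal projections that select the minibatches. Then $\tau=EN/B$ and $\sum_iS_i=EI$. Put $A_i=I-cX^{\mathrm T}S_iX$, so that $0\preceq A_i\preceq I$. We have
$$
A=A_\tau\cdots A_1,\qquad W=c\sum_jA_\tau\cdots A_{j+1}X^{\mathrm T}S_j.
$$
Telescoping gives $WX=I-A$, and also $W=X^{\mathrm T}R$ with
$$
R=cEI-c^2\sum_{j<i}S_iXA_{i-1}\cdots A_{j+1}X^{\mathrm T}S_j. \tag{9}
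$$

For $x\in\mathbb R^d$, let $x_j=A_{j+1}\cdots A_\tau x$, so that $x_{j-1}=A_jx_j$. Each sample lies in exactly $E$ minibatches. Applying the Cauchy–Schwarz inequality to each sample and then using $I-A_j\preceq I-A_j^2$, we obtain
$$
\|W^{\mathrm T}x\|^2\le c^2E\sum_j\|S_jXx_j\|^2=cE\sum_jx_j^{\mathrm T}(I-A_j)x_j\le cE\bigl(\|x\|^2-\|A^{\mathrm T}x\|^2\bigr).
$$
This proves (8), because $cE\sigma^2\le\delta$.

(a) Reversing the sequence of minibatches preserves its distribution and transposes (9). Hence $\mathbb E[R]$ is symmetric. For a unit vector $u$, we have $\sum_i\|X^{\mathrm T}S_iu\|\le\sqrt{BL}\sum_i\|S_iu\|\le\sqrt{BL\tau E}$. Therefore
$$
\|R-cEI\|\le c^2BL\tau E\le\beta cE.
$$
The eigenvalues of $\mathbb E[R]$ thus lie between $(1-\beta)c\bar E$ and $(1+\beta)c\bar E$. Since $h=c\bar E\sigma^2$, the bounds on $V$ follow, and (8) gives the remaining bound.

(b) Here $R=c\,\varphi_E(cXX^{\mathrm T})$, where $\varphi_E(t)=\sum_{i<E}(1-t)^i$. For $t\in[0,1]$, the inequality $(1-t)^E\le1/(1+Et)$ gives
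$$
\frac{E}{1+\hat Et}\le\varphi_E(t)\le E.
$$
Averaging over $E$ and inverting proves the bounds on $V$. The matrix $A$ is now symmetric with $0\preceq A\preceq I$, so $WXX^{\mathrm T}W^{\mathrm T}=(I-A)^2\preceq I-A^2$. Combining this with (8) completes the proof. ∎

### C. The Matched Model

The *matched model* is obtained from (1) by replacing the noise covariance $\sigma_k^2I$ with the matrix $V_k$ of Lemma 1. The prior and the algorithm are unchanged. Tildes denote error matrices in this model.

**Lemma 2.** *Suppose that every update of every client $k$ satisfies $WV_kW^{\mathrm T}\preceq\delta'(I-AA^{\mathrm T})$. In the matched model, Algorithm 1 satisfies*
$$
\mathbb E[w^{(T)}\mid y]=\mathbb E[v_0\mid y],\qquad \tilde{\mathcal E}(w^{(T)})\preceq2\tilde G+(\Delta+\delta')I.
$$

*Proof.* Let $z_j$ be the output when $k_0=j$. Its second moment is finite, because $\|A\|\le1$, $W$ is bounded, and $T$ has a geometric tail.

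Condition on $y$ and on the client of the last round. With probability $\Pi_{jk}$, the vector $z_j$ is distributed as $Az_k+Wy_k$, where $(A,W)$ is an independent update of client $k$. With the remaining probability it is zero.

*The mean.* The vectors $u_j=\mathbb E[z_j\mid y]$ satisfy
$$
u_j=\sum_k\Pi_{jk}\bigl(u_k+h_kX_k^{\mathrm T}V_k^{-1}(y_k-X_ku_k)\bigr).
$$
Multiplying this system by $\Pi^{-1}$ and using (3) gives
$$
\sum_j\Omega_{kj}u_j=X_k^{\mathrm T}V_k^{-1}(y_k-X_ku_k),\qquad k=1,\dots,K.
$$
These are the normal equations of the Gaussian posterior. Hence $u_k=\mathbb E[v_k\mid y]$, and the conditional mean of the output is $u_0=\sum_kp_ku_k=\mathbb E[v_0\mid y]$.

*The second moment.* The mean identity determines the correlation between an iterate and the labels:
$$
\mathbb E[z_ky_k^{\mathrm T}]=\mathbb E[u_ky_k^{\mathrm T}]=\mathbb E[v_ky_k^{\mathrm T}]=s_kX_k^{\mathrm T}.
$$
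We also have $\mathbb E[y_ky_k^{\mathrm T}]=s_kX_kX_k^{\mathrm T}+V_k$. Let $M_k=\mathbb E[z_kz_k^{\mathrm T}]$. Using $WX_k=I-A$, the second moment of $Az_k+Wy_k$ given $(A,W)$ equals
$$
AM_kA^{\mathrm T}+s_k(I-AA^{\mathrm T})+WV_kW^{\mathrm T},
$$
which is at most $AM_kA^{\mathrm T}+(s+\delta')(I-AA^{\mathrm T})$.

Set $Z_k=M_k-(s+\delta')I$. Since $\Pi\mathbf 1\le\mathbf 1$, it follows that
$$
Z_j\preceq\sum_k\Pi_{jk}\,\mathbb E[AZ_kA^{\mathrm T}].
$$
Let $b_k=\max\{\lambda_{\max}(Z_k),0\}$. As $\|A\|\le1$, we get $b\le\Pi b$, and hence $b\le\Pi^nb\to0$. Thus $M_k\preceq(s+\delta')I$ for every $k$. The second moment $M=\sum_kp_kM_k$ of the output obeys the same bound.

*The error.* The randomness of the algorithm is independent of $(y,v_0)$, so
$$
\mathbb E[w^{(T)}v_0^{\mathrm T}]=\mathbb E[u_0v_0^{\mathrm T}]=\mathbb E[u_0u_0^{\mathrm T}]=s_0I-\tilde G.
$$
Consequently,
$$
\tilde{\mathcal E}(w^{(T)})=M-s_0I+2\tilde G\preceq2\tilde G+(\Delta+\delta')I. \qquad ∎
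$$

### D. Proofs of Theorem 1(a), (b) and Corollary 2

Consider an estimator $\sum_kF_ky_k$ whose coefficient matrices are independent of the models and noises. Let $\mathcal S$ be the second moment of $\sum_kF_kX_kv_k-v_0$. Its error matrices in the two models are
$$
\mathcal E=\mathcal S+\sum_k\sigma_k^2\,\mathbb E[F_kF_k^{\mathrm T}],\qquad \tilde{\mathcal E}=\mathcal S+\sum_k\mathbb E[F_kV_kF_k^{\mathrm T}]. \tag{10}
$$
Both $w^{(T)}$ and the Bayes estimator of the true model have this form.

*Part (a).* Applying (10) to $w^{(T)}$ gives $\mathcal E\preceq(1+\beta)\tilde{\mathcal E}$. Applying it to the true Bayes estimator gives $\tilde G\preceq G/(1-\beta)$. Lemma 2 with $\delta'=\delta/(1-\beta)$ proves the claim.

*Part (b).* For $w^{(T)}$ we now have $\mathcal E\preceq\tilde{\mathcal E}$. For the true Bayes estimator, $\Sigma_+\succeq\lambda I$ implies
$$
G\succeq\mathcal S\succeq\lambda\Bigl(I+\sum_kF_kX_kX_k^{\mathrm T}F_k^{\mathrm T}\Bigr).
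$$
By (10) and Lemma 1(b),
$$
\tilde G+\delta I\preceq G+\delta\Bigl(I+\sum_kF_kX_kX_k^{\mathrm T}F_k^{\mathrm T}\Bigr)\preceq\Bigl(1+\frac\delta\lambda\Bigr)G. \tag{11}
$$
Lemma 2 with $\delta'=2\delta$ proves the claim. ∎

*Corollary 2.* The error of a linear estimator of $x^{\mathrm T}v_0$ is $b^{\mathrm T}v$ plus a noise term, for some vector $b$. Moreover,
$$
\sup_{v\in\mathcal U}(b^{\mathrm T}v)^2=b^{\mathrm T}(\Sigma_+\otimes I)b.
$$
The worst-case error of a fixed linear estimator over $\mathcal U$ therefore equals its average error under the prior. After averaging over the randomness of the algorithm, the left side of the corollary is at most $x^{\mathrm T}\mathcal E(w^{(T)})x\le c\,x^{\mathrm T}Gx$.

The same identity shows that the minimax error of linear estimators is $x^{\mathrm T}Gx$. Adding a constant does not help, since $\mathcal U$ is symmetric. We now use a theorem of Donoho [25]: for a linear functional of a parameter in a convex set, observed linearly in white Gaussian noise, the minimax mean squared error of affine estimators is at most $5/4$ times that of all estimators. It applies after dividing $y_k$ by $\sigma_k$. ∎

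### E. Proof of Theorem 2

All clients have the same deterministic matrix $A$. Unrolling (2) with the weights (5) gives
$$
w^{(T)}=\sum_{r=1}^TA^{r-1}\sum_ka_{r,k}W_ky_k.
$$
The number $a_{r,k}$ is the probability that $k_r=k$ in Algorithm 1. The right side is thus a partial sum of the series for the conditional mean $u_0$ in Lemma 2, and its coefficients converge geometrically.

If $E=1$, then $R=cI$ and $V_k=\sigma_k^2I$, so $u_0$ is the true Bayes estimator. For general $E$, (10) and (11) give $\mathcal E(u_0)\preceq\tilde G\preceq(1+\delta/\lambda)G$. This proves (a).

For (b), the equation $(I+\Omega\operatorname{diag}(h))a_1=p$ reads
$$
(\zeta^2+h_k)a_{1,k}=\kappa(\zeta^2+h^{\mathrm T}a_1).
$$
The right side does not depend on $k$, which gives the last weights.

By (7), all entries of $\Pi$ are positive. The Perron–Frobenius theorem shows that $a_r/n_{r-1}$ converges geometrically to a positive eigenvector $a$ of $\Pi^{\mathrm T}$. Its eigenvalue is below one, so $\zeta^2\Omega\operatorname{diag}(h)a=\nu a$ for some $\nu>0$. Equivalently,
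$$
(h_k-\nu)a_k=\kappa h^{\mathrm T}a>0.
$$
Substituting $h_k=\eta E\sigma^2/N_k$ proves the claim with $N_*=\eta E\sigma^2/\nu$. ∎

### F. Reduction to Fixed Schedules

In both lower bounds, the samples of each client are mutually orthogonal. A local step then changes only the residuals of its own minibatch. For deterministic $E_k$, the client update is independent of the shuffling and equals
$$
w\mapsto w+\sum_xq_x\frac{x\,(y_x-x^{\mathrm T}w)}{\|x\|^2},\qquad q_x=1-(1-c_k\|x\|^2)^{E_k}. \tag{12}
$$
The sum runs over the client's samples, and $c_k=\eta/B_k$ satisfies $c_k\|x\|^2\le1$.

**Lemma 3.** *Suppose that, with updates (12), every member of a class of fixed schedules and parameters $(c_k,E_k)$ has excess test loss at least $\ell_*$. Replace $X_k$ and $H$ by $I_J\otimes X_k$ and $I_J\otimes H$, so that $G$ becomes $I_J\otimes G$. Then any rule that selects a member of the class using $(y,v_0)$ has excess test loss at least $(1-o(1))J\ell_*$ as $J\to\infty$, uniformly over rules.*

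*Proof.* The parts $Y_1,\dots,Y_J$ of $(y,v_0)$ belonging to the $J$ copies are independent Gaussian vectors with a common covariance $\Gamma\succ0$. Each member of the class acts identically on all copies. Its realized loss is therefore $\sum_lY_l^{\mathrm T}QY_l$ for some $Q\succeq0$ with $\operatorname{tr}(Q\Gamma)\ge\ell_*$.

Let $\chi_J$ be the smallest eigenvalue of $J^{-1}\sum_l\Gamma^{-1/2}Y_lY_l^{\mathrm T}\Gamma^{-1/2}$. The realized loss is at least $\chi_JJ\ell_*$ for all members simultaneously. The law of large numbers gives $\chi_J\to1$ almost surely, and Fatou's lemma gives $\liminf\mathbb E[\chi_J]\ge1$. ∎

Replication does not change $K$, $\Sigma$, or $\Delta$. It remains to treat fixed schedules, for all admissible $c_k$. We index rounds backward by $\vartheta^r=\Theta^{(T-1-r)}$.

### G. Proof of Theorem 3

*The environment.* Let $v_k=Dg+g_k$ for $k\ge1$, and let $v_0=Dg+\sqrt{1-\Delta}\,g_0$. Index the coordinates by $i\in\{1,\dots,n\}^K$, so that $d=n^K$. Fix $\mu\in(0,1)$. Client $k$ holds the samples $\mu^{i_k/2}e_i$, one for each $i$, and has $\sigma_k^2=\mu^n$.

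Dividing a label by $\mu^{i_k/2}$ gives an estimate $\hat v_{k,i}$ of $v_{k,i}$ with noise variance at most one. Averaging these estimates over the clients shows that $G_{ii}\le1-\Delta+2/K$. Thus
$$
\frac1d\operatorname{tr}(2G+\Delta I)\le2-\Delta+\frac4K. \tag{13}
$$

*The coefficients.* In coordinate $i$, client $k$ maps $w_i$ to $(1-q_k)w_i+q_k\hat v_{k,i}$, where $q_k=q_k(i_k)$ is given by (12). Since $c_k\mu^l\le q_k(l)\le\hat Ec_k\mu^l$, we have
$$
q_k(l')\le\hat E\mu\,q_k(l)\qquad\text{for }l'>l. \tag{14}
$$
The output in this coordinate is $\sum_k\omega_k(i)\hat v_{k,i}$, where
$$
\omega_k(i)=\sum_{r<T}P_r\vartheta_k^rq_k,\qquad P_0=1,\qquad P_{r+1}=P_r\sum_k\vartheta_k^r(1-q_k).
$$
Put $U_k(r)=\sum_{r'<r}\vartheta_k^{r'}$. The inequality $P_{r+1}\le P_r(1-\sum_k\vartheta_k^rq_k)$ has two consequences. The terms of $\omega_k(i)$ from index $r$ onward sum to at most $P_r$, and $P_r\le e^{-q_jU_j(r)}$ for every $j$. Hence
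$$
\omega_k(i)\le q_k(i_k)U_k(r)+e^{-q_j(i_j)U_j(r)}\quad(r\le T),\qquad \omega_k(i)\le q_k(i_k)U_k(T). \tag{15}
$$

*Most coordinates rely on one client.* Fix $\Lambda>0$ and let $\nu=\hat E\mu(\Lambda+1)+e^{-\Lambda}$. Consider clients $j\ne k$ and coordinates $i,i'$ with $i_j<i'_j$ and $i_k>i'_k$. We claim that
$$
\min\{\omega_k(i),\omega_j(i')\}\le\nu. \tag{16}
$$
Set $a=q_j(i_j)$ and $b=q_k(i'_k)$. Let $r$ be the first index with $\max\{aU_j(r),bU_k(r)\}\ge\Lambda$, or let $r=T$ if there is none. Both quantities are at most $\Lambda+1$ at this index. By (14) and (15), there are three cases:

- If $aU_j(r)\ge\Lambda$, then $\omega_k(i)\le\nu$.
- If $bU_k(r)\ge\Lambda$, then $\omega_j(i')\le\nu$.
- Otherwise $r=T$, and the second bound in (15) gives $\omega_k(i)\le\nu$.

This proves (16).

Now consider the coordinates at which both $\omega_j$ and $\omega_k$ exceed $\nu$. By (16), they contain at most one pair $(i_j,i_k)$ for each value of $i_j+i_k$. They therefore form a fraction at most $2/n$ of all coordinates. Summing over pairs of clients, all but a fraction $K^2/n$ of the coordinates have at most one coefficient above $\nu$.

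*The error.* Write $\bar\omega=\sum_k\omega_k$. The mean squared error of any coordinate is at least
$$
1-\Delta+D^2(1-\bar\omega)^2+\max_k\omega_k^2.
$$
If at most one coefficient exceeds $\nu$, then $(1-\bar\omega)+\max_k\omega_k\ge1-K\nu$. For $K\nu\le1$, the Cauchy–Schwarz inequality yields
$$
\frac1d\operatorname{tr}\mathcal E(w^{(T)})\ge1-\Delta+\Bigl(1-\frac{K^2}n\Bigr)\frac{(1-K\nu)^2}{1+D^{-2}}.
$$
Choose $K$ and $D$ large, then $n$ and $\Lambda$ large, and finally $\mu$ small. The ratio of this bound to the right side of (13) approaches one. Lemma 3 completes the proof. ∎

### H. Proof of Theorem 4

*The environment.* Set $\psi^2=1/(200C)$ and $\epsilon=\psi^2/(100\sqrt m)$. In $\mathbb R^3$, choose unit vectors $a,b$ orthogonal to $e_3$ with $\|a-b\|=\psi$. The four clients hold one sample each:
$$
x_1=a,\qquad x_2=b,\qquad x_3=a+\epsilon e_3,\qquad x_4=b+2\epsilon e_3.
$$
Let $\sigma_k=\psi$ and $H=e_3e_3^{\mathrm T}$. With independent standard Gaussian vectors, define
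$$
v_k=\epsilon^{-1}g+\psi g_k+\begin{cases}g_{\rm A},&k=1,2,\\ g_{\rm B},&k=3,4,\end{cases}\qquad v_0=\epsilon^{-1}g+\sqrt{1+\psi^2}\,g_0.
$$
This is a tree model with $\Delta=0$. Since $s\le2\epsilon^{-2}$ and $\Sigma\succeq\psi^2I$, we have $s\operatorname{tr}\Omega\le C'm$ with $C'=8\cdot10^4\psi^{-6}$.

The estimator $(y_1-y_2-y_3+y_4)/\epsilon$ of $e_3^{\mathrm T}v_0$ cancels $g$. Its error gives
$$
\operatorname{tr}(HG)\le\frac{10\psi^2}{\epsilon^2}+2+6\psi^2\le\frac{11\psi^2}{\epsilon^2}. \tag{17}
$$
This estimator gives $y_3$ the coefficient $-1/\epsilon$. We show that $m$ phases cannot produce a coefficient below $-1/(8\epsilon)$.

*The coefficients.* Write $\vartheta^r=\pi_r\hat\vartheta^r$, where $\pi_r\in[0,1]$ and $\hat\vartheta^r$ is a probability vector that is constant on each phase. By (12), the corresponding round is
$$
w\mapsto\pi_r\Bigl(A_rw+\sum_k\gamma_k^rx_ky_k\Bigr),\qquad A_r=I-\sum_k\gamma_k^rx_kx_k^{\mathrm T}.
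$$
The numbers $\gamma_k^r\ge0$ are constant on each phase and satisfy $\sum_k\gamma_k^r\|x_k\|^2\le1$. In particular, $0\preceq A_r\preceq I$.

Define $z_0=e_3$ and $z_{r+1}=A_rz_r$. For an interval $\mathcal I$ of indices, let $\ell_k^{\mathcal I}=\sum_{r\in\mathcal I}\gamma_k^rx_k^{\mathrm T}z_r$. Then
$$
e_3^{\mathrm T}w^{(T)}=\sum_k\ell_ky_k,\qquad \ell_k=\sum_{r<T}\pi_0\cdots\pi_r\,\gamma_k^rx_k^{\mathrm T}z_r.
$$
The products $\pi_0\cdots\pi_r$ are nonincreasing and lie in $[0,1]$. Hence $\ell$ is a convex combination of the vectors $\ell^{[0,n)}$ for $0\le n\le T$. It suffices to bound $\ell_3^{[0,n)}$.

*An invariant region.* Write $z_r=\alpha_ra+\alpha'_rb+t_re_3$, where $|t_r|\le\|z_r\|\le1$. Let $\chi=a^{\mathrm T}b=1-\psi^2/2$. Omitting the superscript $r$, we have
$$
\begin{aligned}
\alpha_{r+1}&=(1-\gamma_1-\gamma_3)\alpha_r-(\gamma_1+\gamma_3)\chi\alpha'_r-\gamma_3\epsilon t_r,\\
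\alpha'_{r+1}&=(1-\gamma_2-\gamma_4)\alpha'_r-(\gamma_2+\gamma_4)\chi\alpha_r-2\gamma_4\epsilon t_r.
\end{aligned}
$$
By induction, $|\alpha_r|,|\alpha'_r|\le\varrho$, where $\varrho=2\epsilon/(1-\chi)=0.04/\sqrt m$.

Over an interval $\mathcal I$, the decreases of $\alpha$, $\alpha'$, and $t$ are $\ell_1^{\mathcal I}+\ell_3^{\mathcal I}$, $\ell_2^{\mathcal I}+\ell_4^{\mathcal I}$, and $\epsilon F^{\mathcal I}$, respectively, where $F^{\mathcal I}=\ell_3^{\mathcal I}+2\ell_4^{\mathcal I}$. Thus
$$
|\ell_1^{\mathcal I}+\ell_3^{\mathcal I}|\le2\varrho,\qquad |\ell_2^{\mathcal I}+\ell_4^{\mathcal I}|\le2\varrho. \tag{18}
$$

*One phase.* If $\mathcal I$ lies within a phase, then $\ell_k^{\mathcal I}=\gamma_kx_k^{\mathrm T}u$ with $u=\sum_{r\in\mathcal I}z_r$. There are two cases.

- If $e_3^{\mathrm T}u\ge0$, then $x_1^{\mathrm T}u\le x_3^{\mathrm T}u$. So $\ell_3^{\mathcal I}<0$ implies $\ell_1^{\mathcal I}\le0$, and (18) gives $\ell_3^{\mathcal I}\ge-2\varrho$.
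- If $e_3^{\mathrm T}u<0$, then $x_2^{\mathrm T}u\ge x_4^{\mathrm T}u$. So $\ell_4^{\mathcal I}>0$ implies $\ell_2^{\mathcal I}\ge0$, and (18) gives $\ell_4^{\mathcal I}\le2\varrho$. Hence $\ell_3^{\mathcal I}\ge-|F^{\mathcal I}|-4\varrho$.

*All phases.* Split $[0,n)$ at the phase boundaries and at the first index $r_*$ with $t_{r_*}<0$, if there is one. This gives at most $m+1$ intervals. The second case can occur only on the intervals from $r_*$ onward, of which there are at most $m$.

One step changes $t$ by at most $2\epsilon$, so $\|z_{r_*}\|\le2\varrho+2\epsilon\le3\varrho$. Each interval maps its initial vector $z$ to $Sz$ with $0\preceq S\preceq I$, and such a matrix satisfies $\|z-Sz\|^2\le\|z\|^2-\|Sz\|^2$. Telescoping and the Cauchy–Schwarz inequality bound the sum of $\epsilon|F^{\mathcal I}|$ over the intervals from $r_*$ onward by $3\varrho\sqrt m$. Therefore
$$
\epsilon\ell_3^{[0,n)}\ge-3\varrho\sqrt m-4\varrho\epsilon(m+1)\ge-0.12-0.0032>-\frac18.
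$$
It follows that $\epsilon\ell_3\ge-1/8$.

*The error.* Let $F=\ell_3+2\ell_4$. In the error $\sum_k\ell_ky_k-e_3^{\mathrm T}v_0$, the coefficient of $e_3^{\mathrm T}g$ is $(\epsilon F-1)/\epsilon$. The coefficient vector of $g_{\rm B}$ is $\ell_3x_3+\ell_4x_4$. Its component along $a+b$ has squared length
$$
(1-\psi^2/4)(\ell_3+\ell_4)^2\ge\frac3{16}(F+\ell_3)^2.
$$
By independence and the Cauchy–Schwarz inequality,
$$
\epsilon^2\operatorname{tr}(H\mathcal E(w^{(T)}))\ge(1-\epsilon F)^2+\frac3{16}(\epsilon F+\epsilon\ell_3)^2\ge\frac3{19}(1+\epsilon\ell_3)^2>\frac19.
$$
Comparison with (17) gives a ratio of at least $1/(99\psi^2)>2C$. Lemma 3 completes the proof. ∎
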